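\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\sectionheadline}[1]{\paragraph{\textbf{#1.}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\val}{\mathrm{Val}}
\newcommand{\rval}{\mathrm{RVal}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Sparsity for Path-based Robust Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A robust flow is a path flow whose value is measured after the worst failure of $k$ arcs.
Exact methods generate its paths one at a time, and their success in experiments has been attributed to the existence of good solutions with few paths.
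We determine how much such solutions can lose.
For every $\eps>0$, every sufficiently large $k$ and every $N\ge2$, we construct an acyclic network with $O(k^5)$ arcs in which each flow on at most $N$ paths attains at most a fraction $(\log_2N)^2/k^{1-\eps}$ of the optimal robust value.
Consequently, the worst-case loss of flows with polynomially many paths is $k^{1-o(1)}$, which matches the guarantee of a known maximum flow heuristic up to the $o(1)$ term.
Moreover, $2^{k^{1/2-o(1)}}$ paths can be necessary to come within any constant factor of the optimum.

The bounds need no complexity assumption and hold for every rule of generating paths.
Our networks have two capacity values, one of them exponentially large.
We show that an exponential lower bound for near-optimal flows is impossible without such capacities.
\end{abstract}

\section{Introduction}

An ordinary maximum flow in a network with $m$ arcs can be written down with at most $m$ paths.
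For this reason the path formulation and the arc formulation of the problem are used interchangeably.
The situation changes when arcs may fail.
If the flow has to be fixed in advance and everything sent along a broken path is lost, then the choice of paths matters, and it can pay to spread the flow over many of them.

In this work we ask how many paths are needed.
We consider the $k$-robust flow problem, in which the value of a flow is the amount that survives the worst failure of $k$ arcs.
Its natural linear program has a variable for each path and a constraint for each set of $k$ arcs.
\cite{mies2017} solve this program by generating paths and failure scenarios alternately.
On their test networks the method stops after a few rounds, which they explain in part by the sparsity of the solutions.
They also find that a simple heuristic, which needs only $m$ paths, is optimal on most of these networks.

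Both observations raise the same question.
The heuristic may lose a factor of order $k$, and path generation is meant to recover this factor.
Is there always a flow with a moderate number of paths that recovers all of it, or at least a substantial part?
The question concerns the existence of a solution and not the effort of finding it.
Hence it is not answered by NP-hardness results, and a negative answer cannot be overcome by better pricing routines.

\sectionheadline{Related work}

\cite{aneja2001} solve the robust flow problem for $k=1$ in polynomial time.
\cite{disser2020} prove NP-hardness when $k$ is part of the input.
\cite{matuschke2025} proves NP-hardness for every constant $k\ge2$, and $\mathrm{P}^{\mathrm{NP}[\log]}$-hardness for unbounded $k$.
For constant $k$ there is an optimal flow with polynomially many paths, since the linear program has polynomially many constraints.
For unbounded $k$, \cite{matuschke2025} asks whether there are instances in which all optimal solutions have exponential support.
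We are not aware of a published superpolynomial lower bound, even for exactly optimal flows.

The heuristic is due to \cite{bertsimas2013}.
\cite{bertsimas2016} show that it loses a factor of at most $1+k/4$.
In the other direction, \cite{althofer1994} and \cite{lipton1994} obtain sparse strategies in zero-sum games by sampling.
Their error is additive in the range of the payoffs.
For robust flows this range is the nominal flow value, which can be far larger than the robust value.

\sectionheadline{Our contribution}

We show that sparse flows can be almost as bad as the guarantee of the heuristic.
For every $\eps>0$ and all large $k$, flows with at most $N$ paths can lose a factor of $k^{1-\eps}/(\log_2N)^2$ in acyclic networks with $O(k^5)$ arcs (Theorem~\ref{thm:main}).
Thus the price of using polynomially many paths is exactly $k^{1-o(1)}$ in the worst case.
The question of \cite{matuschke2025} has an affirmative answer, even for approximate solutions.
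On our networks, the method of \cite{mies2017} must generate $2^{k^{\Omega(1)}}$ paths before its primal bound comes within a factor $k^{0.99}$ of the optimum.

One of the two capacity values in our networks is exponentially large.
A sampling argument shows that near-optimal sparse flows exist whenever the capacities are polynomially bounded integers (Proposition~\ref{prop:sampling}).

The construction borrows several ideas.
Trading deletions in one layer of a network for deletions in another goes back to the reductions for network interdiction of \cite{wood1993} and \cite{chestnut2017}.
We also use universal hashing \citep{carter1979}, subspace evasive sets \citep{pudlak2004,dvir2012}, and the polynomial method for the joints problem \citep{guth2010,kaplan2010,quilodran2010}.
We prove everything that we need from these sources.

\sectionheadline{Outline}

Section~\ref{sec:model} fixes the model, states the results and explains the plan of the proof.
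Sections~\ref{sec:mazes} and~\ref{sec:lines} provide the two building blocks, a family of mazes and a system of lines over a finite field.
Section~\ref{sec:network} assembles them and proves the main theorem.
We close with open questions.

\section{Robust flow model}
\label{sec:model}

\sectionheadline{Robust maximum flow problem}

Let $G=(V,E)$ be a directed graph with $m$ arcs, capacities $u_e>0$, a source $s$ and a sink $t$.
Parallel arcs are allowed.
A \emph{flow} $x$ assigns a value $x_P\ge0$ to each $s$-$t$-path $P$ such that $\sum_{P\ni e}x_P\le u_e$ for all $e\in E$.
It \emph{uses} the paths with $x_P>0$.
For a budget $1\le k\le m$ we write
\[
|x|=\sum_Px_P,\qquad
\val_\eta(x)=\sum_{P:\,P\cap\eta=\emptyset}x_P,\qquad
\rval(x)=\min_{\eta\in\binom Ek}\val_\eta(x).
\]
The largest robust value $\rval(x)$ of a flow is denoted by $\opt$.
Throughout, $[n]=\{1,\dots,n\}$.

The heuristic computes an arc flow that maximizes the flow value minus $k$ times the largest flow on an arc.
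By \cite{bertsimas2016}, every path decomposition $x$ of this arc flow satisfies
\begin{equation}\label{eq:heuristic}
\rval(x)\ge\frac{k+1}{k^2/4+k+1}\,\opt\ge\frac{\opt}{1+k/4}.
\end{equation}
There is always a decomposition with at most $m$ paths.

\sectionheadline{Sparse flows}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there is a $k_0$ such that the following holds for all $k\ge k_0$ and $N\ge2$.
There is an acyclic network with $m\le5k^5$ arcs, capacities in $\{1,4^m\}$ and $\opt>0$, in which every flow $x$ that uses at most $N$ paths satisfies
\[
\rval(x)\le\frac{(\log_2N)^2}{k^{1-\eps}}\,\opt .
\]
\end{theorem}

\begin{corollary}\label{cor:main}
\begin{enumerate}[(a)]
\item Fix $C\ge1$. The supremum, over all networks with $\opt>0$, of the ratio between $\opt$ and the best robust value of a flow with at most $m^C$ paths is $k^{1-o(1)}$ as $k\to\infty$.
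\item Fix $\alpha\in(0,1/2)$ and $\eps\in(0,1)$. For all large $k$ there is an acyclic network with at most $5k^5$ arcs in which every flow with $\rval(x)>\opt/k^{1-2\alpha-\eps}$ uses more than $2^{k^\alpha}$ paths.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $N=(5k^5)^C$ and with $N=2^{k^\alpha}$, respectively.
The upper bound in (a) is \eqref{eq:heuristic}.
\end{proof}

Every primal bound in the method of \cite{mies2017} is at most the robust value of a flow on the paths generated so far.
Part (b) therefore bounds the number of generated paths from below, whatever the initialization, the pricing rule and the treatment of scenarios.

\sectionheadline{Bounded capacities}

Sparse flows do well if a noticeable fraction of an optimal flow survives.
The proof adapts the sampling argument of \cite{althofer1994} and \cite{lipton1994} to capacity constraints.

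\begin{proposition}\label{prop:sampling}
Let $x$ be a flow with $v=\rval(x)>0$, and let $\eps\in(0,1)$.
There is a flow of robust value at least $(1-\eps)v$ that uses $O(\eps^{-2}(m+|x|/v)\,k\log m)$ paths.
In particular, if all capacities are integers in $[U]$, then $O(\eps^{-2}Ukm\log m)$ paths suffice to attain $(1-\eps)\opt$.
\end{proposition}

\begin{proof}
Put $\beta=\eps^2/(12\ln(8m^k))$, $u_P=\min_{e\in P}u_e$ and $t_P=\beta\min\{u_P,v\}$.
Keep the values $x_P\ge t_P$.
Replace every other value, independently, by $t_P$ with probability $x_P/t_P$ and by $0$ otherwise.
The random terms in the load of an arc $e$ are at most $\beta u_e$, and those in $\val_\eta$ are at most $\beta v$.
By the Chernoff bounds, each of the events that a load exceeds $(1+\eps/2)u_e$ or that some fixed $\val_\eta$ drops below $(1-\eps/2)v$ has probability at most $1/(8m^k)$.
With probability at least $3/4$, none of them occurs.

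Since $\sum_Px_P/u_P\le\sum_e\sum_{P\ni e}x_P/u_e\le m$, the expected number of used paths is at most $(m+|x|/v)/\beta$.
With probability at least $1/2$ it is at most twice this bound.
Take an outcome with both properties and divide it by $1+\eps/2$.

For the last claim assume $\opt>0$.
Then there are $k+1$ arc-disjoint $s$-$t$-paths by Menger's theorem, so $\opt\ge1$.
Also $|x|\le mU$.
\end{proof}

\sectionheadline{Plan of the construction}

Exactly $k+1$ arcs will leave the source, so the adversary cannot delete them all.
Whenever it spares one, it has to block the paths of large capacity behind that arc.
Some groups of source arcs can be spared at almost no net expense, by deleting a prescribed set of arcs further down instead.
Each such exchange lets a little flow escape through unit arcs.

We arrange that a small, randomly chosen family of exchanges fits into the budget and blocks any \emph{fixed} path of large capacity with overwhelming probability.
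This defeats every sparse flow.
In contrast, blocking \emph{all} these paths will require a very large family of exchanges, or else open another route for a lot of flow.

The difficulty is that exchanges help each other: arcs deleted for one of them may make deletions for another unnecessary.
The mazes of Section~\ref{sec:mazes} almost eliminate such savings as long as only a bounded number of exchanges meet in one place.
The lines of Section~\ref{sec:lines} ensure that, in a family which is not very large, more than a bounded number rarely meet.

\section{Mazes}
\label{sec:mazes}

A \emph{maze} is an acyclic digraph with a \emph{root} and an \emph{exit}.
Some of its other vertices are \emph{gates}, and each gate $g$ has a rational \emph{width} $w(g)>0$.
Arcs are uncapacitated.
A \emph{passage} is a path from the root to the exit.

Let $Y$ be a set of gates, of total width $w(Y)$.
Place one unit of supply at the root and $w(g)$ units at each $g\in Y$.
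We say that $Y$ can be \emph{drained with loss $D$} if all but at most $D$ units of this supply can be sent to the exit, such that at most $w(g)$ units start at or pass through any gate $g$.
If we reduce the supply at the root, then the loss does not increase.
To \emph{scale} a maze means to multiply all widths and the supply at the root by the same number.

We want sets of gates that a fixed passage rarely avoids, although any few of them can be drained together.

\sectionheadline{Locks}

Let $R$ be a positive integer, and call the elements of $\{0,1\}^R$ \emph{keys}.
A \emph{lock} has an entrance $(0,0)$, vertices $(i,b)$ for $i\in[R]$ and $b\in\{0,1\}$, and two terminals called \emph{out} and \emph{dump}.
For $i\in[R]$, each vertex $(i-1,b)$ is joined to each vertex $(i,b')$ through a private gate.
Each vertex $(i,b)$ with $i\ge1$ is joined to the dump through a private gate.
Both vertices $(R,b)$ have an arc to out.
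All gates have width one.

A key $\kappa$ determines the \emph{key path}, which visits $(0,0),(1,\kappa_1),\dots,(R,\kappa_R)$ and ends at out.
Let $Y_\kappa$ be the set of gates through which one can leave the key path.

\begin{lemma}\label{lem:lock}
Each set $Y_\kappa$ has $2R$ gates.
A path from the entrance to one of the terminals avoids $Y_\kappa$ for at most one key $\kappa$.
For each $\kappa$, there are paths from all gates of $Y_\kappa$ to the dump that share no gates with each other or with the key path.
\end{lemma}

\begin{proof}
For each $i\in[R]$, the set $Y_\kappa$ contains one gate leading to $(i,1-\kappa_i)$ and the gate from $(i,\kappa_i)$ to the dump.
The only path from the entrance to a terminal that avoids $Y_\kappa$ is the key path of $\kappa$.
From the gate leading to $(i,1-\kappa_i)$, continue through the gate that joins this vertex to the dump.
\end{proof}

\sectionheadline{Several keys at once}

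Two different keys together block a lock.
To accommodate $W$ keys, we give each of them a label and provide separate locks for different labels.
Let $R$ and $W$ be powers of two, and define
\[
\Lambda=2(16RW)^W,\qquad
A=\text{the least power of two with }A\ge2W^2(1+W\Lambda).
\]
For fixed $W$, both numbers are polynomial in $R$.

\begin{lemma}\label{lem:labels}
There is a maze with gate sets $Y_{a,\kappa}$, for labels $a\in[A]$ and keys $\kappa\in\{0,1\}^R$, with the following properties.
\begin{enumerate}[(i)]
\item Each set has width at most $\Lambda$, and sets with different labels are disjoint.
\item For each passage and each label $a$, there is at most one key $\kappa$ such that the passage avoids $Y_{a,\kappa}$.
\item Every union of at most $W$ of these sets with pairwise different labels can be drained without loss.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n_0=A/(8RW)$, which is an integer and at least $2W$.
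For $n_0\le n\le A$ put
\[
f_n=\binom{A-W}{n-W}^{-1},\qquad F_n=\binom An f_n=\binom AW\Big/\binom nW .
\]
Then $F_n\le F_{n_0}\le(2A/n_0)^W=\Lambda/2$, and for $n>n_0$ we have
\begin{equation}\label{eq:f}
f_{n-1}=\frac{A-n+1}{n-W}\,f_n,\qquad F_{n-1}=\frac n{n-W}\,F_n .
\end{equation}

The first part of the maze has a vertex for each set $S\subseteq[A]$ with $|S|\ge n_0$.
The root is $[A]$.
If $|S|=n>n_0$ and $a\in S$, then $S$ is joined to $S\setminus\{a\}$ through a gate with label $a$ and width $f_n/(n-W)$.

The second part has a \emph{track} $(S,1),\dots,(S,A+1)$ for each $S\subseteq[A]$ with $|S|\le n_0$.
Each set $S$ of size $n_0$ has an arc to $(S,1)$, and each track ends with an arc to the exit.
If $a\notin S$, there is an arc from $(S,a)$ to $(S,a+1)$.
If $a\in S$, we insert a lock with label $a$, entrance $(S,a)$, out $(S,a+1)$ and dump $(S\setminus\{a\},a+1)$.
Its gates have width
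\[
\omega_S=f_{n_0}(2RW)^{n_0-|S|}.
\]
The set $Y_{a,\kappa}$ consists of the gates with label $a$ in the first part and the sets $Y_\kappa$ of all locks with label $a$.

(i) Disjointness is clear.
By \eqref{eq:f}, the gates with label $a$ in the first part have total width
\[
\sum_{n=n_0+1}^A\binom{A-1}{n-1}\frac{f_n}{n-W}=\frac1A\sum_{n=n_0+1}^AF_{n-1}\le F_{n_0}.
\]
For $1\le n\le n_0$ we have $\binom A{n-1}/\binom An\le n_0/(A-n_0)\le1/(4RW)$.
Hence $\sum_S\omega_S\le2F_{n_0}$.
By symmetry, the sets containing $a$ contribute at most a fraction $n_0/A$ of this sum.
So the width of $Y_{a,\kappa}$ in the second part is at most $2R\cdot(n_0/A)\cdot2F_{n_0}\le F_{n_0}$.

(ii) A passage that avoids the gates with label $a$ in the first part enters a track whose set contains $a$.
In the second part, only a lock with label $a$ can remove $a$ from the set.
Thus the passage traverses such a lock, and Lemma~\ref{lem:lock} applies.

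(iii) Call the labels of the given sets \emph{special}.
In the first part, a gate with a special label carries only its own supply.
A vertex $S$ of size $n$ receives at most $f_n$ units.
Indeed, $f_A=1$, and for $n<A$ its incoming gates have total width $f_n$ by \eqref{eq:f}.
If $n>n_0$, then $S$ has at least $n-W$ outgoing gates whose labels are not special, and these can carry $f_n$ units.

In each lock with a special label, send the supply of $Y_\kappa$ to the dump as in Lemma~\ref{lem:lock}.
All flow that arrives on a track stays on it.
It crosses locks with special labels along the key path, and other locks along any path to out.
This is feasible if at most $\omega_S$ units arrive on track $S$ in total.
For $|S|=n_0$, at most $f_{n_0}=\omega_S$ units arrive from the first part.
For $|S|<n_0$, flow arrives from at most $W$ locks, each of which contributes $2R\,\omega_{S\cup\{a\}}=\omega_S/W$.
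\end{proof}

\sectionheadline{Many colors}

We next remove the requirement that the labels be different, while keeping $A$ fixed.
In a \emph{colored} maze every gate has one color.
We identify a color with its set of gates, so different colors are disjoint.

\begin{lemma}\label{lem:block}
Let $\Omega$ be a set of $\Delta\ge A$ colors, where $\Delta$ is a power of two, and let each color $c$ have a key $\kappa(c)\in\{0,1\}^R$.
For every positive integer $J$ there is a maze colored by $\Omega$ with the following properties.
\begin{enumerate}[(i)]
\item Each color has width at most $2\Lambda$.
\item The colors avoided by any one passage have at most $A$ different keys.
\item Every union of at most $W$ colors can be drained with loss $2^{-J}$.
\end{enumerate}
The maze has at most $QJ\Delta^2$ vertices and arcs, and all widths are integer multiples of $1/(Q2^J\Delta)$, for an integer $Q$ that depends only on $R$ and $W$.
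\end{lemma}

\begin{proof}
Identify $\Omega$ with the field $\F_\Delta$ and $[A]$ with $\F_2^{\log_2A}$.
Fix a linear surjection $\varphi:\Omega\to[A]$ and put $a_\mu(c)=\varphi(\mu c)$ for $\mu\in\F_\Delta$.
Two different colors receive the same label for exactly a fraction $1/A$ of all $\mu$.

Take vertices $o_0,\dots,o_J$, with $o_0$ as the root.
For $0\le j<J$ and $\mu\in\F_\Delta$, take a copy $(j,\mu)$ of the maze of Lemma~\ref{lem:labels}, scaled by $2^{-j}/\Delta$.
Add an arc from $o_j$ to its root and an arc from its exit to the new exit.
In this copy, replace each gate $g$ by a chain of gates of width $w(g)$, containing one gate of color $c$ for each $c$ with $g\in Y_{a_\mu(c),\kappa(c)}$.
If there is no such $c$, then $g$ becomes an ordinary vertex.
Finally, add arcs to $o_{j+1}$ from $o_j$ and from all gates of the copies $(j,\mu)$.
The vertex $o_J$ is a dead end.
Property (i) and the bounds on size and denominators are immediate.

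After its last visit to a vertex $o_j$, a passage traverses a complete copy $(j,\mu)$.
If it avoids color $c$, then the corresponding passage of the original maze avoids $Y_{a_\mu(c),\kappa(c)}$.
So (ii) follows from Lemma~\ref{lem:labels}(ii).

For (iii), call $\mu$ \emph{bad} if two of the given colors have the same label under $a_\mu$.
At most a fraction $W^2/A$ of all $\mu$ is bad.
We show by induction that at most $2^{-j}$ units need to be sent to $o_j$.
Split the flow at $o_j$ equally among the values of $\mu$.
If $\mu$ is not bad, then Lemma~\ref{lem:labels}(iii) takes its share and all supply in copy $(j,\mu)$ to the exit.
Here we use that each chain contains at most one of the given colors.
If $\mu$ is bad, send its share and the supply of each gate in the copy directly to $o_{j+1}$.
The amount arriving there is at most
\[
\frac{W^2}A\,2^{-j}(1+W\Lambda)\le2^{-j-1}.
\]
Only the flow that reaches $o_J$ is lost.
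\end{proof}

\sectionheadline{Mazes in series}

The proportion of keys that a passage can avoid is exponentially small in $R$, whereas the widths are polynomial in $R$.
Repetition turns this difference into the statement we need.

\begin{proposition}\label{prop:maze}
Let $W$ be a power of two, $L$ a positive integer and $0<\gamma\le1/4$.
There is an $R$ such that the following holds for all large integers $T$, with $\Omega=\{0,1\}^{RT}$ and $\Delta=|\Omega|$.
There is a maze $M$ with at most $\Delta^3$ vertices and arcs, colored by $[L]\times\Omega$, such that:
\begin{enumerate}[(i)]
\item All widths are integer multiples of $1/\rho_0$, for an integer $\rho_0\le\Delta^2$.
\item If $c_1,\dots,c_L\in\Omega$ are independent and uniform, then any fixed passage avoids all colors $(1,c_1),\dots,(L,c_L)$ with probability at most $\Delta^{-L/2}$.
\item If $Y$ is a union of colors, at most $W$ from each set $\{i\}\times\Omega$, then $1+w(Y)\le\Delta^\gamma$, and $Y$ can be drained with loss $\Delta^{-\gamma}$.
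\end{enumerate}
\end{proposition}

\begin{proof}
Put $\Gamma=1+2W\Lambda$.
Choose a power of two $R$ so large that $A\le2^{R/2}$ and $\Gamma^L\le2^{\gamma R}$.
Then $\Gamma^{LT}\le\Delta^\gamma$.
Let $J=\lceil2\gamma\log_2\Delta\rceil$.

Read each $c\in\Omega$ as a sequence of $T$ keys.
For each $i\in[L]$ and $\tau\in[T]$, take the maze of Lemma~\ref{lem:block} with colors $\{i\}\times\Omega$, where the key of $(i,c)$ is the $\tau$-th key of $c$.
Number these mazes $0,\dots,LT-1$, scale number $n$ by $\Gamma^n$, and connect them in series in this order.
The size is $O(LTJ\Delta^2)$ and we may take $\rho_0=Q2^J\Delta$.
For large $T$ this gives the size bound and (i).

Fix a passage and an index $i$.
If the passage avoids $(i,c)$, then each of the $T$ keys of $c$ is restricted to at most $A$ values.
This holds for at most $A^T\le\Delta^{1/2}$ elements $c$, which proves (ii).

For (iii), maze number $n$ contains at most $2W\Lambda\Gamma^n$ units of supply at its gates.
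By induction, the supply before it, including that of the root, is at most $\Gamma^n$.
So the total supply is at most $\Gamma^{LT}$, and Lemma~\ref{lem:block}(iii) applies to each maze in turn.
The total loss is at most $2^{-J}\sum_{n<LT}\Gamma^n\le\Delta^{-2\gamma}\Delta^\gamma$.
\end{proof}

\section{Lines with few crowded points}
\label{sec:lines}

We will place a copy of the maze at each point of a vector space, and an exchange will delete one color in all copies along a line.
Proposition~\ref{prop:maze} handles the points that lie on few of the chosen lines.
The next lemma bounds the contribution of the remaining points.

Given nonzero vectors $v_c\in\F_q^d$ for $c\in\Omega$, a \emph{line} is a pair $(c,\ell)$ in which $\ell$ is a coset of $\F_qv_c$.
For a family $\mathcal L$ of lines, $\deg_{\mathcal L}(z)$ is the number of its members with $z\in\ell$.

\begin{lemma}\label{lem:lines}
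Let $r\ge3$, $d=r^2$ and $W\ge d^2$ be integers.
Let $q$ be a sufficiently large power of two and $|\Omega|=q^r$.
There are nonzero vectors $(v_c)_{c\in\Omega}$ in $\F_q^d$ such that every family $\mathcal L$ of at most $q^{d-r-3}$ lines satisfies
\begin{equation}\label{eq:excess}
\sum_{z\in\F_q^d}\max\{0,\deg_{\mathcal L}(z)-W\}\le2q^{1-1/d}\,|\mathcal L| .
\end{equation}
\end{lemma}

\begin{proof}
Choose the vectors independently and uniformly among the nonzero vectors.
There are at most $q^{(r+1)d}$ subspaces of codimension $r+1$.
The probability that one of them contains $v_c$ for $W$ different indices $c$ is at most
\[
q^{(r+1)d}\cdot q^{rW}\cdot q^{-(r+1)W}=q^{(r+1)d-W}<1 .
\]
So we can fix the vectors such that any $W$ of them span a space of dimension at least $d'=d-r$.

The rest of the proof follows the argument for the joints problem of \cite{kaplan2010} and \cite{quilodran2010}.
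Let $\theta=\lceil q^{1-1/d}\rceil$, and let $X$ be the set of points with $\deg_{\mathcal L}(z)>W$.
We may assume $X\ne\emptyset$.
It suffices to find a line of $\mathcal L$ with at most $\theta$ points in $X$.
Removing it lowers the left side of \eqref{eq:excess} by at most $\theta$, and induction on $|\mathcal L|$ finishes the proof.

Suppose that every line of $\mathcal L$ has more than $\theta$ points in $X$.
For each $z\in X$, select $d'$ lines of $\mathcal L$ through $z$ with linearly independent directions.
Let $K$ be the algebraic closure of $\F_q$.
As $K$ is infinite, there is a linear map $\pi:K^d\to K^{d'}$ under which each of these finitely many tuples of directions remains independent.
For large $q$,
\[
|\pi(X)|\le q|\mathcal L|\le q^{d'-2}<\frac{\theta^{d'}}{d'!}\le\binom{\theta+d'}{d'} .
\]
Hence some nonzero polynomial on $K^{d'}$ of degree at most $\theta$ vanishes on $\pi(X)$.
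Let $f$ be one of minimum degree.
It is not constant, since $X\neq\emptyset$.

The restriction of $f$ to the image of a selected line has more than $\theta$ roots, so it is the zero polynomial.
Thus, at each point of $\pi(X)$, the derivatives of $f$ in $d'$ independent directions vanish.
All partial derivatives of $f$ therefore vanish on $\pi(X)$, and by minimality they are zero.
Since $K$ is algebraically closed of characteristic two, $f$ is a square.
Its square root vanishes on $\pi(X)$ and has smaller degree, a contradiction.
\end{proof}

\section{A network without good sparse flows}
\label{sec:network}

\sectionheadline{Parameters}

Fix $\eps\in(0,1)$.
Choose an integer $r\ge3$ so large that $L=\lceil24(r+6)/\eps\rceil$ satisfies
\begin{equation}\label{eq:r}
7r+3+L\le\eps r^2/2 .
\end{equation}
Put $d=r^2$ and $\gamma=1/(2rd)$, let $W\ge d^2$ be a power of two, and take $R$ from Proposition~\ref{prop:maze}.
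These constants depend only on $\eps$.

Let $k$ be large and $\nu=\lceil\log_2N\rceil$.
If $k/\nu^2<k^{\eps/2}$, then $(\log_2N)^2\ge k^{1-\eps}$ and Theorem~\ref{thm:main} is trivial.
So assume $k/\nu^2\ge k^{\eps/2}$.
Let $q$ be the largest power of $2^R$ with $\nu^2q^{d+5r}\le k$.
Then $q$ tends to infinity with $k$, uniformly in $N$.
All estimates below are for sufficiently large $k$.
In particular,
\begin{equation}\label{eq:q}
k^{\eps/2}\le k/\nu^2\le q^{d+6r}.
\end{equation}
Put $\Delta=q^r$, so that $\Delta^\gamma=q^{1/(2d)}$.
By \eqref{eq:q} and the choice of $L$,
\begin{equation}\label{eq:survival}
\Delta^{L/2}\ge q^{12(d+6r)/\eps}\ge k^6 .
\end{equation}
Take $M$, $\Omega$ and $\rho_0$ from Proposition~\ref{prop:maze} for this $\Delta$, and the vectors $v_c$ from Lemma~\ref{lem:lines}.
Define the integers
\[
\rho=32L\nu\rho_0,\qquad
\sigma=\frac{q\rho}{8L},\qquad
p=\lceil\Delta^\gamma\rho\rceil,\qquad
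B=q^{d-r-3}.
\]

\sectionheadline{Construction}

Arcs are \emph{heavy}, with capacity $4^m$, or \emph{leaks}, with capacity one.
All leaks end in $t$.
An $s$-$t$-path is \emph{heavy} if it contains no leak.
A \emph{wire} consists of $k+1$ parallel heavy arcs, so the adversary cannot sever it.
To \emph{install} a maze with integral widths, replace each gate $g$ by $w(g)$ parallel heavy \emph{gate arcs} from a vertex $g^-$ to a vertex $g^+$, and each arc of the maze by a wire.
Wires enter a gate at $g^-$ and leave it at $g^+$.

We need one more simple maze, the \emph{counter}.
It has vertices $(j,n)$ for $0\le j\le2p$ and $0\le n\le p$, root $(0,0)$ and exit $(2p,p)$.
For $j\in[2p]$ there is an arc from $(j-1,n)$ to $(j,n)$.
If $n<p$, then $(j-1,n)$ is also joined to $(j,n+1)$ through a gate of width one.
The $p$ gates with the same $j$ form \emph{column} $j$.
Each passage uses gates of exactly $p$ of the $2p$ columns, and every set of $p$ columns occurs in this way.

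For each $z\in\F_q^d$, install a copy $M_z$ of $M$ scaled by $\rho$, and a copy $C_z$ of the counter.
Add a wire from the exit of $M_z$ to the root of $C_z$, and a wire from the exit of $C_z$ to $t$.
For each gate $g$ of $C_z$, add $4k^4$ leaks from $g^+$.

The source is joined by parallel heavy \emph{source arcs} to further vertices, called \emph{hubs}.
There are three kinds.
\begin{itemize}
\item The \emph{point hub} $z\in\F_q^d$ has $\rho/2$ source arcs and a wire to the root of $M_z$.
\item For $i\in[L]$ and a line $(c,\ell)$, the \emph{line hub} $h=(i,c,\ell)$ \emph{owns} the gates of color $(i,c)$ in all $M_z$ with $z\in\ell$.
Let $w_h$ be their total width.
The hub has $w_h$ source arcs, $\sigma$ heavy arcs to $t$, and $kw_h$ leaks.
\item For $z\in\F_q^d$ and $j\in[2p]$, the \emph{column hub} $(z,j)$ owns column $j$ of $C_z$.
It has $p$ source arcs and one heavy arc to $t$.
\end{itemize}
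A hub has a wire to $g^-$ for each gate $g$ that it owns.
The heavy arcs from hubs directly to $t$ are called \emph{tolls}.
Sparing the source arcs of a line hub or column hub, and deleting its gate arcs and tolls instead, is an exchange in the sense of Section~\ref{sec:model}.
Its net expense is the number of tolls.

By Proposition~\ref{prop:maze}(iii), each color has width at most $\Delta^\gamma\rho$ in $M_z$.
Since $\rho\le32L\nu\Delta^2$ and $\gamma\le1/4$, the number of source arcs so far is at most
\begin{equation}\label{eq:count}
q^d\left(\rho/2+L\Delta^{1+\gamma}\rho+2p^2\right)\le q^d\nu^2\Delta^5\le k .
\end{equation}
Add heavy source arcs directly from $s$ to $t$ until there are exactly $k+1$ source arcs.

The network is acyclic.
By \eqref{eq:count}, it has at most $k$ gate arcs and $O(k)$ wires and tolls.
The line hubs have at most $k^2$ leaks, and the counters have at most $4k^5$.
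Hence $m\le5k^5$.
We also note that $B\sigma\le q^d\rho/2\le k$.

\sectionheadline{A dense flow}

\begin{lemma}\label{lem:dense}
We have $\opt\ge kB\sigma$.
\end{lemma}

\begin{proof}
Define a flow $x$ as follows.
\begin{itemize}
\item Send $k^2$ units along every heavy path.
\item Continue each source arc of a line hub along $k$ leaks of that hub, with one unit each.
\item For each gate $g$ of a counter, there are $p(k+1)\le2k^2$ paths of three arcs from $s$ through the owner of $g$ to $g^+$.
Continue each of them along $2k^2$ leaks, with one unit each.
\end{itemize}
There are enough leaks to use each at most once.
The total flow is at most $k^22^m+m\le4^m$, so $x$ is feasible.

Suppose that $\val_\eta(x)<kB\sigma\le k^2$ for a set $\eta$ of $k$ arcs.
We call the arcs of $\eta$ \emph{deleted}.
Then $\eta$ meets every heavy path, and in particular it contains all direct arcs from $s$ to $t$.
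Let $n_h$ be the number of source arcs of hub $h$ that are not deleted, and call $h$ \emph{open} if $n_h>0$.
As there are $k+1$ source arcs, exactly $\sum_hn_h-1$ other arcs are deleted.
We obtain a contradiction by finding at least $\sum_hn_h$ deleted gate arcs and tolls.

All tolls of an open hub are deleted.
If a column hub is open, then all its gate arcs are deleted as well.
Otherwise one of the paths of three arcs survives, together with at least $2k^2-k\ge k^2$ of its continuations.

\emph{Line hubs.}
Let $H$ be the set of line hubs with $n_h>\sigma$.
Each line hub outside $H$ has at least $n_h$ deleted tolls, so it needs no further attention.
At least $k(\sigma+1)|H|-k$ units survive on the leaks of the hubs in $H$.
Hence $|H|\le B$.

For each point $z$ and each $i\in[L]$, consider the hubs $(i,c,\ell)\in H$ with $z\in\ell$.
Select $W$ of them, or all if there are fewer.
Let $Y_z$ be the union of the colors of the selected hubs in $M_z$.
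We apply Lemma~\ref{lem:lines} separately for each $i$.
It shows that there are at most $2q^{1-1/d}|H|$ pairs consisting of a hub in $H$ and a point of its line at which the hub is not selected.
Every gate has only one owner, so
\begin{equation}\label{eq:H}
\sum_{h\in H}n_h\le\sum_{h\in H}w_h\le\sum_zw(Y_z)+2q^{1-1/d}\Delta^\gamma\rho\,|H| .
\end{equation}

\emph{Points.}
Let $e_z$ be the number of deleted arcs among the gate arcs of $M_z$ and $C_z$ and the tolls of the hubs $(z,j)$, minus $\sum_jn_{(z,j)}$.
Call a column of $C_z$ \emph{damaged} if one of its gate arcs is deleted.
The hub of an undamaged column is not open, so such a column contributes at least $0$ to $e_z$.
A damaged column contributes at least $1$.
This is clear if its hub is not open, and otherwise the contribution is $p+1-n_{(z,j)}\ge1$.

Put $D=\Delta^{-\gamma}\rho\le\rho/2$.
We claim that
\begin{equation}\label{eq:point}
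e_z\ge n_z+w(Y_z)-D\cdot\mathbf 1[Y_z\ne\emptyset].
\end{equation}
If more than $p$ columns are damaged, then $e_z\ge p\ge\rho+w(Y_z)$ by Proposition~\ref{prop:maze}(iii), and \eqref{eq:point} follows.

Otherwise there are $p$ undamaged columns, and a path of undeleted heavy arcs leads from the exit of $M_z$ to $t$.
Let $X$ be the set of gates of $M_z$ whose arcs are all deleted.
Then $e_z\ge w(X)$.
The owners of the gates in $Y_z$ are open.
Since $\eta$ meets every heavy path, $X$ meets every path of the maze from a gate of $Y_z$ to the exit, counting its first gate.
If the point hub $z$ is open, then $X$ also meets every passage.

Now drain $Y_z$ with loss $D$, as in Proposition~\ref{prop:maze}(iii), and decompose this flow into paths.
The paths starting in $Y_z$ carry at least $w(Y_z)-D$ units.
All of them meet $X$, so $w(X)\ge w(Y_z)-D$.
Together with $w(X)\ge0$, this proves \eqref{eq:point} if $n_z=0$.
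If $n_z>0$, then the paths starting at the root meet $X$ too.
Thus $w(X)\ge\rho+w(Y_z)-D\ge n_z+w(Y_z)$, which completes the proof of \eqref{eq:point}.

\emph{Summation.}
At most $q|H|$ sets $Y_z$ are nonempty.
Moreover,
\[
2q^{1-1/d}\Delta^\gamma\rho+qD=3q^{1-1/(2d)}\rho\le\sigma .
\]
Combining this with \eqref{eq:H} and \eqref{eq:point} yields
\[
\sum_ze_z+\sigma|H|\ge\sum_zn_z+\sum_{h\in H}n_h .
\]
The term $\sigma|H|$ counts the deleted tolls of the hubs in $H$.
The column hubs are accounted for in the numbers $e_z$, and the other line hubs by their own tolls.
So at least $\sum_hn_h$ gate arcs and tolls are deleted, which is the desired contradiction.
\end{proof}

\sectionheadline{Attacking a sparse flow}

\begin{lemma}\label{lem:sparse}
Every flow $x$ that uses at most $N$ paths satisfies $\rval(x)\le2kLq^L\Delta^\gamma\rho$.
\end{lemma}

\begin{proof}
Let $b=\rho/8$, so that $b\ge\nu+2$.
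Choose $c_1,\dots,c_L\in\Omega$ and $j_1,\dots,j_b\in[2p]$ independently and uniformly.
Let $Z$ be the linear span of $v_{c_1},\dots,v_{c_L}$.
It has at most $q^L$ points.
For each $i$, it is the disjoint union of $|Z|/q$ cosets of $\F_qv_{c_i}$.

We spare the following hubs:
the point hubs $z\in Z$,
the line hubs $(i,c_i,\ell)$ with $\ell\subseteq Z$,
and the column hubs $(z,j)$ with $z\in Z$ and $j\in\{j_1,\dots,j_b\}$.
Let $\eta$ consist of all source arcs except those of the spared hubs, the tolls of the spared hubs, and all arcs of the gates they own.
A line hub or column hub has as many source arcs as it owns gate arcs.
Therefore
\[
|\eta|\le k+1-|Z|\frac\rho2+L\frac{|Z|}q\sigma+|Z|b=k+1-|Z|\frac\rho4\le k .
\]
Deleting further arcs cannot increase the surviving flow, so $\rval(x)\le\val_\eta(x)$.

No path through a column hub survives.
A surviving path through a line hub consists of a source arc and a leak of a spared hub.
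These paths carry at most $kL|Z|\Delta^\gamma\rho$ units in total.

Every other surviving path visits a point hub $z\in Z$, follows a passage of $M_z$, and enters $C_z$.
For $z\in Z$, all colors $(i,c_i)$ are deleted in $M_z$, and all columns $j_1,\dots,j_b$ are deleted in $C_z$.
There are two cases.

A fixed path that leaves $C_z$ through a leak survives with probability at most $\Delta^{-L/2}\le k^{-6}$, by Proposition~\ref{prop:maze}(ii) and \eqref{eq:survival}.
The total flow on such paths is at most $4k^5$.
Hence the expected surviving amount is at most one, and with probability at least $1/2$ at most two units survive.

A fixed path that reaches the exit of $C_z$ uses gates of $p$ of the $2p$ columns.
It survives with probability at most $2^{-b}\le1/(4N)$.
With probability at least $3/4$, no such path used by $x$ survives.

Some outcome has both properties, and it gives $\val_\eta(x)\le kLq^L\Delta^\gamma\rho+2$.
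\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:dense} and~\ref{lem:sparse}, $\opt$ exceeds the robust value of every flow with at most $N$ paths by a factor of at least
\[
\frac{kB\sigma}{2kLq^L\Delta^\gamma\rho}=\frac{q^{d-r-2-L}}{16L^2\Delta^\gamma}\ge q^{d-r-3-L}=q^{d+6r}\cdot q^{-(7r+3+L)} .
\]
By \eqref{eq:q}, the first factor on the right is at least $k/\nu^2$.
By \eqref{eq:r} and $q^d\le k$, the second is at least $k^{-\eps/2}$.
Finally, $\nu\le2\log_2N$ and $k^{\eps/2}\ge4$, so the product is at least $k^{1-\eps}/(\log_2N)^2$.
\end{proof}

\section{Conclusion}

In the worst case, no polynomial number of paths improves on the guarantee of the maximum flow heuristic by more than a factor $k^{o(1)}$.
To approximate the optimum within a constant factor, $2^{k^{1/2-o(1)}}$ paths may be needed.
The sparsity seen in experiments is thus a property of the instances and not of the model.
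Proposition~\ref{prop:sampling} identifies two sufficient conditions for near-optimal sparse flows: moderate integral capacities, or a moderate ratio between the nominal and the robust value of an optimal flow.

Our result is asymptotic, and the threshold $k_0$ given by the proof is very large.
It also concerns explicit lists of paths only.
The flow of Lemma~\ref{lem:dense} has a short implicit description, and we do not know whether every network has a near-optimal flow with this property.
Finally, we have not shown that the factor $(\log_2N)^2$ is best possible.
A basic optimal solution uses at most $\binom mk+m$ paths, and it remains open whether $2^{k^{1-o(1)}}$ paths can be necessary for a constant-factor approximation in networks of size polynomial in $k$.

\end{document}
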